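\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Smoothed Complexity of Convex Functions of $m$ Quadratics\\ under the Fenchel--Rockafellar Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
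We study the functions $f_u(x)=V(\Phi(x)-u)$, where $V$ is convex, $\Phi:\real^n\to\real^m$ is quadratic, and $u\in\real^m$ is the perturbation parameter of conjugate duality. With several quadratics the convex dual has a gap in general, and the known high-accuracy algorithms take time $n^{O(m)}$. We show that randomness in $u$ alone removes $m$ from the exponent of $n$.

Let $\Phi$ be arbitrary but normalized, and let $u$ have a density on the unit ball bounded by $\varphi$. For every closed proper convex $V$, the expected number of strict local minimizers of $f_u$ in the unit ball is at most $(Cm)^{Cm}\varphi$, whatever the value of $n$. If $V$ is $L$-Lipschitz, an algorithm finds a point whose value exceeds the minimum over the unit ball by at most $\eps L$, using $(Cm)^{Cm}\varphi\log(2n/\eps)$ spectral decompositions on average. For $u$ uniform in a ball of radius $\rho$, both bounds are proportional to $\rho^{-m}$. For the number of minimizers this exponent cannot be reduced below $m-2$, and under the randomized exponential time hypothesis an exponent linear in $m$ is unavoidable for the running time. The proofs use a symmetrized optimality condition for the convex dual, which remains valid when there is a duality gap.
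\end{abstract}

\section{Introduction}

This paper concerns the global minimization of the composite functions
\begin{equation}\label{eq:primal}
f_u(x)=V(\Phi(x)-u),\qquad x\in\real^n,
\end{equation}
whose ingredients are as follows:
\begin{itemize}
\item $V:\real^m\to\real\cup\{+\infty\}$ is a closed proper convex function;
\item $\Phi=(q_1,\dots,q_m)$ has components $q_i(x)=x^TA_ix+2b_i^Tx+c_i$, with arbitrary symmetric matrices $A_i$;
\item $u\in\real^m$ is a perturbation parameter in the sense of Rockafellar \cite{rock}.
\end{itemize}
Infinite values of $V$ encode constraints. The class therefore contains quadratically constrained quadratic programming, and least squares problems with quadratic residuals.

Latorre \cite{latorre} calls such compositions \emph{implicit convex functions}, and uses the parameter $u$ to derive a semidefinite dual. He states strong duality theorems for two problems with two quadratics each, and leaves open whether anything similar holds for
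\begin{equation}\label{eq:lsq}
\min_x\ \sum_{i=1}^{m-1}q_i(x)^2\qquad\text{s.t.}\quad q_m(x)\le 0 .
\end{equation}
Strong duality is valuable because it reduces a non-convex search in $\real^n$ to a short search among $m+1$ dual variables, in which each step is one eigenvalue computation. We do not characterize the instances without a duality gap. We prove instead that, for every $m$, this reduction is available \emph{even when there is a gap}, once $u$ is slightly random. Only the $m$ constants $c_i$ are perturbed. The matrices, the linear terms and the function $V$ may be chosen by an adversary.

For a quadratic on a ball there is at most one local non-global minimizer \cite{martinez}. With more quadratics, exactness results impose structure on the data \cite{huy,hoang}, or assume that the matrices are random or spectrally well spread \cite{burerye,barrud}. For arbitrary data and fixed $m$, polynomial algorithms were found by Barvinok \cite{bar93}, Grigoriev and Pasechnik \cite{gp}, and Bienstock \cite{bienstock}. Their running times have the form $n^{O(m)}$. Already for two constraints, the eigenvalue method of \cite{sakaue} takes $O(n^6)$ operations. It is also classical that generic perturbations make the optimality conditions regular \cite{spingarn,dil}. However, algebraic bounds on the number of critical points are polynomials in $n$ whose degree grows with $m$ \cite{nie}.

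We work in the setting of smoothed analysis \cite{spielman}, with the bounded-density model of \cite{beier}. Assume that $\Phi$ and $u$ are normalized as in Assumption \ref{ass} below with $R=1$, and that the density of $u$ is at most $\varphi$. The contributions are the following:
\begin{itemize}
\item The expected number of strict local minimizers of $f_u$ in the unit ball is at most $(Cm)^{Cm}\varphi$, independently of $n$ and $V$ (Theorem \ref{th:count}). Each Betti number of a fiber $\Phi^{-1}(u)$ contained in the unit ball obeys a similar bound (Corollary \ref{cor:betti}).
\item If $V$ is $L$-Lipschitz, a point with value at most $\min_{|x|\le1}f_u(x)+\eps L$ can be found with $(Cm)^{Cm}\varphi\log(2n/\eps)$ spectral decompositions on average (Theorem \ref{th:alg}). With any fixed confidence, the total number of real arithmetic operations is a function of $m$ and $\varphi$ times a polynomial in $n$ and $\log(1/\eps)$ whose degree is an absolute constant. Constrained problems such as \eqref{eq:lsq} are covered up to a constraint violation $\eps$, provided they have a solution in the unit ball (Corollary \ref{cor:con}).
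\item The perturbation is necessary. For $m\ge3$ there can be a multiple of $\rho^{-(m-2)}$ strict local minimizers for all $|u|\le\rho$ (Example \ref{ex:sharp}). A corresponding lower bound on the running time holds under the randomized exponential time hypothesis (Proposition \ref{pr:eth}).
\end{itemize}

The argument has two steps. The multiplier of a local minimizer may violate the semidefinite constraint of the dual, but it can be chosen to do so in at most $m$ eigenvalues. We deduce that it lies on a kink of one convex function, whose Lipschitz constant does not depend on $n$, and that the jump of the gradient across the kink determines $\Phi(x)$. We then show that a Lipschitz convex function has few kinks compatible with a random $u$, and that these can be located from function values.

Several tools come from earlier work. Multipliers of bounded index go back to Yuan \cite{yuan} for two constraints, and are a main theme of \cite{arutyunov}. Our volume estimate is a functional form of the cap covering theorem \cite{elr,barany}, and is related to the correspondence between caps of polar bodies in \cite{aafm}. Ewald, Larman and Rogers used cap coverings to study the directions of segments on a convex surface, and \cite{pavlica,fpr} applied them to differences of convex functions. The search adapts the hierarchies of Macbeath regions of \cite{afm}. To our knowledge, the connection with local minimizers of \eqref{eq:primal} and the resulting bounds are new.

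Section 2 derives the symmetrized dual condition. Section 3 counts its solutions and the local minimizers. Section 4 gives the algorithm, and Section 5 concludes. Three technical proofs are collected in the appendix.

\medskip
\noindent{\bf Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $B^\circ$ for the polar of a convex body $B$, and $\iota_Y$ for the function equal to $0$ on $Y$ and to $+\infty$ elsewhere. The letter $C$ denotes absolute constants, which may change between occurrences. Local minimizers are required to have finite value. A bound on the expectation of a count means that the count has a measurable majorant whose expectation obeys the bound.

\section{Problem Definition and General Properties}

For $\sigma\in\real^m$ put $A(\sigma)=\sum_i\sigma_iA_i$, $b(\sigma)=\sum_i\sigma_ib_i$ and
\[
Q(\sigma)=\begin{bmatrix}A(\sigma)&b(\sigma)\\ b(\sigma)^T&\sum_i\sigma_ic_i\end{bmatrix}.
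\]

\begin{assumption}\label{ass}
The data $\Phi$ and $V$ are fixed, and $\|Q(\sigma)\|\le R|\sigma|$ for all $\sigma$. The vector $u$ is random, satisfies $|u|\le R$, and has a density bounded by $\varphi$.
\end{assumption}

The condition on $Q$ only fixes a scale, and gives $|\Phi(x)|\le R(1+|x|^2)$. Dividing $\Phi$ and $u$ by $R$, and rescaling the argument of $V$, reduces to the case $R=1$ with density bound $R^m\varphi$. Likewise, any ball of interest in $\real^n$ can be rescaled to the unit ball.

\subsection{The Dual Problem and Multipliers of Bounded Index}

Write $w=(\sigma,\gamma)\in\real^{m+1}$, and let $M(w)$ be $Q(\sigma)$ with $\gamma$ subtracted from its last diagonal entry. The dual problem of \cite{latorre}, written for $f_u$, is
\begin{equation}\label{eq:dual}
\max_w\ \gamma-V^*(\sigma)-\langle u,\sigma\rangle\qquad\text{s.t.}\quad M(w)\succeq0 .
\end{equation}

\begin{definition}
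A pair $(x,\sigma)$ is \emph{$k$-stationary} for $f_u$ if
\[
A(\sigma)x+b(\sigma)=0,\qquad \sigma\in\partial V(\Phi(x)-u),
\]
and $A(\sigma)$ has at most $k$ negative eigenvalues.
\end{definition}

The $0$-stationary pairs are the saddle points of the Lagrangian, so they can exist only when there is no duality gap. The next result is of a known type \cite{arutyunov}. A proof in the generality we need is given in Appendix \ref{app}.

\begin{proposition}\label{pr:index}
Let $\bar x$ be a local minimizer of $f_u$, and put $\bar y=\Phi(\bar x)-u$. There is a vector $\sigma$ such that $A(\sigma)\bar x+b(\sigma)=0$, the matrix $A(\sigma)$ has at most $m$ negative eigenvalues, and one of the following holds:
\begin{enumerate}
\item[(i)] $\sigma\in\partial V(\bar y)$, so that $(\bar x,\sigma)$ is $m$-stationary;
\item[(ii)] $\sigma$ is a unit vector in the normal cone of $\dom V$ at $\bar y$.
\end{enumerate}
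In particular, (i) holds when $V$ is finite everywhere.
\end{proposition}

\subsection{A Symmetrized Dual Optimality Condition}

We measure the violation of the constraint in \eqref{eq:dual} by the Ky Fan type function
\begin{equation}\label{eq:kyfan}
S_k(w)=\max\{-\tr(M(w)X):\ 0\preceq X\preceq I,\ \tr X\le k+1\}.
\end{equation}
It is the sum of the negative parts of the $k+1$ smallest eigenvalues of $M(w)$. It is convex, and for $R=1$ it is $2(k+1)$-Lipschitz in every dimension $n$.

\begin{definition}\label{def:gamma}
Given finite convex functions $S$ on $\real^{m+1}$ and $g$ on $\real^m$, put
\[
\psi_u(w)=\gamma-g(\sigma)-\langle u,\sigma\rangle .
\]
The set $\Gamma(u)$ of \emph{dual candidates} consists of the points $w=(\sigma,\gamma)$ such that
\begin{equation}\label{eq:sym}
(-u-v,\,1)\in5\,\big(\partial S(w)-\partial S(w)\big)\qquad\text{for some }v\in\partial g(\sigma).
\end{equation}
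\end{definition}

The left side of \eqref{eq:sym} is a supergradient of $\psi_u$. With $5\,\partial S(w)$ on the right, the inclusion would describe the maximizers of the penalized dual objective $\psi_u-5S$. The difference set captures all stationary pairs of bounded index.

\begin{proposition}\label{pr:kink}
Let $(x,\sigma)$ be $k$-stationary with $|x|\le2$, and let $Y$ be a closed ball about the origin that contains $\Phi(x)-u$. Take $S=S_k$ and $g=(V+\iota_Y)^*$. Then $w=(\sigma,\langle\sigma,\Phi(x)\rangle)$ belongs to $\Gamma(u)$, and $f_u(x)=\psi_u(w)$.
\end{proposition}

\begin{proof}
The function $g$ is finite, and $\Lip g$ is at most the radius of $Y$. Let $v=\Phi(x)-u$. Since $\sigma\in\partial(V+\iota_Y)(v)$, we have $v\in\partial g(\sigma)$ and $f_u(x)=\langle\sigma,v\rangle-g(\sigma)=\psi_u(w)$.

The vector $z=(x,1)$ satisfies $M(w)z=0$ and $|z|^2\le5$. Thus $M(w)$ is congruent to $A(\sigma)\oplus0$, and has at most $k$ negative eigenvalues. Let $\Pi$ be the orthogonal projection onto the span of the corresponding eigenvectors. Since $\Pi z=0$, both $\Pi$ and $\Pi+zz^T/5$ attain the maximum in \eqref{eq:kyfan}. For any maximizer $X$, the gradient of $w\mapsto-\tr(M(w)X)$ is a subgradient of $S_k$ at $w$. The two subgradients obtained in this way differ by $(-\Phi(x),1)/5=(-u-v,1)/5$.
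\end{proof}

\section{Dimension-Free Results for the Perturbed Problems}

We first count dual candidates, using only convexity. We then return to the quadratic problem.

\subsection{The Number of Dual Candidates}\label{sec:core}

In this subsection $S$ and $g$ are arbitrary Lipschitz convex functions as in Definition \ref{def:gamma}, and $u$ is any random vector with density at most $\varphi$. Put $d=m+1$, and fix an integer $\ell\ge\Lip S+\Lip g+1$.

\begin{theorem}\label{th:gamma}
The expected cardinality of $\Gamma(u)$ is at most $(Cd^2\ell)^d\varphi$.
\end{theorem}

The proof uses neighborhoods on which $S$ and $g$ are nearly affine. With $\Lambda=160$, a value chosen for Section \ref{sec:alg}, define
\begin{gather*}
H(w)=S(w)+g(\sigma)+\sqrt{\Lambda^2+|w|^2},\\
\Delta_w(e)=H(w+e)+H(w-e)-2H(w),\qquad B_\delta(w)=\{e\in\real^d:\Delta_w(e)\le\delta\}.
\end{gather*}
The function $H$ is strictly convex and $\ell$-Lipschitz. The function $\Delta_w$ is even and convex, vanishes only at $0$, and satisfies
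\begin{equation}\label{eq:growth}
2|e|-2(\Lambda+|w|)\le\Delta_w(e)\le2\ell|e| .
\end{equation}
Hence, for $\delta>0$, the set $B_\delta(w)$ is a symmetric convex body. It depends continuously on $w$, shrinks to $\{0\}$ as $\delta\to0$, and satisfies $\frac12B_\delta(w)\subseteq B_{\delta/2}(w)\subseteq B_\delta(w)$.

Let $v(\sigma)$ be the subgradient of $g$ of least norm at $\sigma$, and put $p_u(w)=(-u-v(\sigma),1)$.

\begin{lemma}\label{le:local}
Let $B=B_\delta(w)$ and $w'\in w+\frac1{16}B$. Then:
\begin{enumerate}
\item[(i)] $\frac14B\subseteq B_\delta(w')\subseteq4B$;
\item[(ii)] $p_u(w')-p_u(w)\in2\delta B^\circ$, and $|\psi_u(w+e)-\psi_u(w)-\langle p_u(w),e\rangle|\le\delta$ for $e\in B$;
\item[(iii)] if $w'\in\Gamma(u)$, then $p_u(w)\in22\delta B^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ be one of $H$, $S$ and $g$, regarded as a function on $\real^d$. For $a\in\partial h(w)$ put $G_h(e)=h(w+e)-h(w)-\langle a,e\rangle$. Since $H-h$ is convex,
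\begin{equation}\label{eq:G}
0\le G_h(e)\le G_h(e)+G_h(-e)\le\Delta_w(e)\le t\delta\qquad(e\in tB,\ 0\le t\le1).
\end{equation}

For $s,e\in\frac14B$ this gives $\Delta_{w+s}(e)\le G_H(s+e)+G_H(s-e)\le\delta$. Thus $\frac14B_\delta(w)\subseteq B_\delta(w+s)$ whenever $s\in\frac14B_\delta(w)$, which proves the first inclusion in (i). It follows that $w-w'\in\frac14B_\delta(w')$, so the same statement at $w'$ proves the second inclusion.

Now let $s=w'-w$ and $a'\in\partial h(w')$. For $e\in\frac12B$ we have $\langle a'-a,e\rangle\le G_h(s+e)-G_h(s)\le\delta$. Therefore
\begin{equation}\label{eq:sub}
\partial h(w')-\partial h(w)\subseteq2\delta B^\circ .
\end{equation}
With $h=g$, relations \eqref{eq:G} and \eqref{eq:sub} give (ii). With $h=S$, relation \eqref{eq:sub} gives $\partial S(w')-\partial S(w')\subseteq4\delta B^\circ$. If $w'\in\Gamma(u)$, the vector in \eqref{eq:sym} therefore lies in $20\delta B^\circ$. By \eqref{eq:sub} for $g$, it differs from $p_u(w)$ by an element of $2\delta B^\circ$. This proves (iii).
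\end{proof}

The essential feature of the next estimate is that it is uniform in $\delta$.

\begin{lemma}\label{le:volume}
For every $\delta>0$,
\[
\int_{\real^d}\frac{\vol(\delta B_\delta(w)^\circ)}{\vol B_\delta(w)}\,dw\le(Cd^2\ell)^d .
\]
\end{lemma}

\begin{proof}
Write $B=B_\delta(w)$, let $\|\cdot\|_B$ be the norm with unit ball $B$, and consider the $\delta$-subdifferential
\[
K=\{z:\ H(w+e)\ge H(w)+\langle z,e\rangle-\delta\ \text{ for all }e\}.
\]
It lies in the ball of radius $\ell$. By \cite[Theorem XI.2.1.1]{hul}, its support function is
\[
e\mapsto\inf_{t>0}\frac{H(w+te)-H(w)+\delta}{t}.
\]
With $G_H$ as in \eqref{eq:G}, the support function of $K-K$ at $e$ is therefore
\[
\inf_{t>0}\frac{G_H(te)+\delta}{t}+\inf_{t>0}\frac{G_H(-te)+\delta}{t}.
\]
If $\|e\|_B=1$, then $G_H(e)+G_H(-e)=\delta$, and we may assume $G_H(e)\ge\delta/2$. The first quotient is at least $\delta$ for $t\le1$, and at least $G_H(e)$ for $t\ge1$. The second is nonnegative. Hence $K-K\supseteq\frac\delta2B^\circ$.

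A convex body with centroid $z_0$ satisfies $-(K-z_0)\subseteq d(K-z_0)$; see \cite[Section 2.3]{schneider}. Thus $K\supseteq z_0+2\alpha\delta B^\circ$, where $\alpha=1/(4(d+1))$. Consequently the set
\[
Z(w)=\{z:\ z+\alpha\delta B^\circ\subseteq K\}
\]
has volume at least $\alpha^d\vol(\delta B^\circ)$.

Next fix $z$. Put $H_z=H-\langle z,\cdot\rangle$ and $\Omega_z=\{w:H_z(w)\le\inf H_z+\delta\}$. If $z\in Z(w)$, then
\[
H_z(w+e)\ge H_z(w)-\delta+\alpha\delta\|e\|_B\qquad\text{for all }e,
\]
so that $w\in\Omega_z\subseteq w+(2/\alpha)B_\delta(w)$. All such points $w$ lie in the same set $\Omega_z$, and they satisfy $\vol B_\delta(w)\ge(\alpha/2)^d\vol\Omega_z$. Therefore
\[
\int_{\{w:\,z\in Z(w)\}}\frac{dw}{\vol B_\delta(w)}\le(2/\alpha)^d .
\]
Integrate over $|z|\le\ell$ and exchange the integrals. The integral in the statement is at most $(2/\alpha^2)^d$ times the volume of the ball of radius $\ell$.
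\end{proof}

In the next lemma the set $W$ may depend on $u$. This is needed for the analysis of the algorithm.

\begin{lemma}\label{le:pack}
Let $\delta>0$, $\kappa\ge1$ and $0<\beta\le1/16$. There is a measurable function $N_\delta(u)$ with
\[
\E N_\delta(u)\le(Cd^2\ell\kappa/\beta)^d\varphi
\]
and the following property. If $W\subset\real^d$ is finite, the sets $w+\beta B_\delta(w)$ for $w\in W$ are disjoint, and $p_u(w)\in\kappa\delta B_\delta(w)^\circ$ for all $w\in W$, then $W$ has at most $N_\delta(u)$ elements.
\end{lemma}

\begin{proof}
Let $K_w=4(\kappa+2)\delta B_\delta(w)^\circ$, and define
\[
N_\delta(u)=(4/\beta)^d\int_{\{w:\,p_u(w)\in K_w\}}\frac{dw}{\vol B_\delta(w)} .
\]
If $w\in W$ and $w'\in w+\beta B_\delta(w)$, then Lemma \ref{le:local} gives $p_u(w')\in K_{w'}$ and $\vol B_\delta(w')\le4^d\vol B_\delta(w)$. Each element of $W$ thus contributes at least $1$ to $N_\delta(u)$.

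For fixed $w$, the vector $p_u(w)$ has density at most $\varphi$ on the hyperplane where the last coordinate is $1$. The body $K_w$ contains the cone joining the origin to its section by this hyperplane. That section therefore has $m$-dimensional volume at most $d\vol K_w$, and
\[
\Pr\big(p_u(w)\in K_w\big)\le\varphi\,d\vol K_w .
\]
Fubini's theorem and Lemma \ref{le:volume} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gamma}]
Take $\kappa=22$ and $\beta=1/16$. By Lemma \ref{le:local}(iii), a finite subset of $\Gamma(u)$ satisfies the hypotheses of Lemma \ref{le:pack} for all sufficiently small $\delta$. Hence $\Gamma(u)$ has at most $\liminf_{j\to\infty}N_{1/j}(u)$ elements, and Fatou's lemma applies.
\end{proof}

\subsection{The Number of Local Minimizers}

\begin{theorem}\label{th:count}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] As $(x,\sigma)$ ranges over the $k$-stationary pairs with $|x|\le2$, the expected number of distinct pairs $(\sigma,f_u(x))$ is at most $(Cm(k+1))^{Cm}R^m\varphi$.
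\item[(b)] The expected number of values of $f_u$ at local minimizers with $|x|\le2$ is at most $(Cm)^{Cm}R^m\varphi$.
\item[(c)] The expected number of strict local minimizers with $|x|\le1$ is at most $(Cm)^{Cm}R^m\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $R=1$.

(a) Let $Y$ be the ball of radius $6$, which contains $\Phi(x)-u$ for $|x|\le2$. If $Y$ misses $\dom V$, there is nothing to count. Otherwise Proposition \ref{pr:kink} shows that each pair has the form $(\sigma,\psi_u(w))$ with $w=(\sigma,\gamma)\in\Gamma(u)$. Apply Theorem \ref{th:gamma} with $\ell=2k+9$.

(b) Suppose that case (ii) of Proposition \ref{pr:index} occurs at a point $x$ with $|x|\le2$. Replace $V$ by the indicator of the closure of $\dom V$. For this function, $(x,t\sigma)$ is $m$-stationary for every $t>0$. By (a), this happens with probability zero. Almost surely, then, each local minimizer under consideration belongs to an $m$-stationary pair, and (a) applies.

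(c) Choose unit vectors $a_1,a_2,\dots\in\real^n$ such that any nonzero vector is orthogonal to $a_j$ for only finitely many $j$. The normalizations of $(1,j,\dots,j^{n-1})$ have this property. Let $u'$ be uniform on $[0,1]$ and independent of $u$. For $t>0$ the function
\[
f_u(x)+t(a_j^Tx-u')
\]
is of the form \eqref{eq:primal} with $m+1$ components, and satisfies Assumption \ref{ass} with $R=2$. Let $N_{j,t}(u,u')$ be the majorant given for it by (b).

Take finitely many strict local minimizers $x_1,\dots,x_N$ of $f_u$ in the unit ball. For large $j$ the numbers $a_j^Tx_i$ are distinct. Choose a small closed ball about $x_i$ on which $x_i$ is the only minimizer of $f_u$, and let $x_i^t$ minimize $f_u(x)+ta_j^Tx$ on it. Lower semicontinuity gives $x_i^t\to x_i$ as $t\to0$, so $x_i^t$ is eventually a local minimizer. Its value lies between $f_u(x_i)+ta_j^Tx_i^t$ and $f_u(x_i)+ta_j^Tx_i$. These $N$ values are therefore distinct for small $t$. Hence
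\[
N\le\liminf_{j\to\infty}\ \liminf_{i\to\infty}N_{j,1/i}(u,u'),
\]
and Fatou's lemma proves (c).
\end{proof}

The Betti numbers of a set defined by $m$ quadratics are at most $n^{O(m)}$ \cite{bar97}, and already for three projective quadrics the number of components can grow quadratically in $n$ \cite{dik}. For a random right-hand side the dimension disappears.

\begin{corollary}\label{cor:betti}
Let Assumption \ref{ass} hold. Let $\mathfrak b_i(u)$ be the $i$-th Betti number of $\Phi^{-1}(u)$ if this set lies in the unit ball, and $0$ otherwise. Then $\E\,\mathfrak b_i(u)\le(Cm(i+1))^{Cm}R^m\varphi$.
\end{corollary}

\begin{proof}
Assume $R=1$. Almost every $u$ is a regular value of $\Phi$. On a compact submanifold of $\real^n$, almost every linear function is a Morse function with distinct critical values. By Fubini's theorem, there is one unit vector $a$ such that $a^Tx$ has this property on almost every compact fiber. A critical point of Morse index $i$ has a multiplier $\sigma$ for which $A(\sigma)$ has at most $m+i$ negative eigenvalues, because the tangent space has codimension $m$. Apply Theorem \ref{th:count}(a) with $k=m+i$ to $\iota_{\{0\}}(\Phi(x)-u)+a^Tx-u'$, with $u'$ as above, and use the Morse inequalities.
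\end{proof}

For $u$ uniform in a ball of radius $\rho\le R$, the bound of Theorem \ref{th:count}(c) is $(Cm)^{Cm}(R/\rho)^m$. The exponent is optimal up to an additive $2$.

\begin{example}\label{ex:sharp}
Let $m\ge3$ and $0<\rho\le1$. Choose $N\ge(3\rho)^{-(m-2)}$ points $p_j$ in the unit ball of $\real^{m-2}$ at mutual distance at least $3\rho$. For $x=(\xi,z)\in\real^{m-2}\times\real^N$ put
\[
\Phi(x)=\Big(\xi+\sum_jz_j^2p_j,\ \ \sum_jz_j^2-1,\ \ \sum_jz_j^2|p_j|^2-|\xi|^2\Big).
\]
Let $V(y)=y_m$ if $y_1=\dots=y_{m-1}=0$, and $V(y)=+\infty$ otherwise. Write $u=(\bar u,u_{m-1},u_m)$ and $t_j=z_j^2$. Up to a constant, the problem is to minimize
\[
\sum_jt_j|p_j|^2-\Big|\bar u-\sum_jt_jp_j\Big|^2\qquad\text{over }t\ge0,\quad\sum_jt_j=1+u_{m-1}.
\]
At the $j$-th vertex of this simplex, moving mass to the coordinate $i\ne j$ has derivative
\[
|p_i-p_j|^2+2\langle\bar u-u_{m-1}p_j,\ p_i-p_j\rangle,
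\]
which is positive if $|u|<\rho$. For every such $u$, each vertex thus yields strict local minimizers, and these have $|x|\le4$. After rescaling $x$ by $4$ they lie in the unit ball, and $\|Q(\sigma)\|\le R|\sigma|$ holds with an absolute constant $R$.
\end{example}

\section{Algorithm for Global Minimization}\label{sec:alg}

We use real arithmetic at unit cost, including comparisons, square roots and uniform random numbers. The function $V$ is accessed through its values. Three standard subroutines are needed, each run to a finite accuracy $\theta$.
\begin{itemize}
\item Jacobi's method gives the spectral decomposition of a matrix within $\theta$ of a given symmetric matrix. Its cost is polynomial in the order of the matrix and in the logarithm of its norm divided by $\theta$ \cite[Section 8.5]{gvl}. We call one such run a \emph{spectral decomposition}.
\item A Lipschitz convex function on a ball of fixed radius can be minimized to accuracy $\theta$ from its values. The cost is polynomial in the dimension and in the logarithm of the Lipschitz constant divided by $\theta$ \cite[Section 4.3]{gls}.
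\item A bounded number of polynomial inequalities of degree at most $4$, in $r$ variables restricted to a ball of fixed radius, can be tested for feasibility. If they are feasible, a solution can be approximated within $\theta$. The cost is $2^{O(r)}$ times a polynomial in $\log(1/\theta)$ \cite{renegar}.
\end{itemize}

\begin{theorem}\label{th:alg}
Let Assumption \ref{ass} hold with $R=1$, let $V$ be finite and $L$-Lipschitz, and let $0<\eps<1$. There is a randomized algorithm which, for every $|u|\le1$, halts with probability one and returns a point $\hat x$ with
\begin{equation}\label{eq:goal}
|\hat x|\le4,\qquad f_u(\hat x)\le\min_{|x|\le1}f_u(x)+\eps L .
\end{equation}
The number $N$ of spectral decompositions, all of order at most $n+1$, satisfies
\[
\E N\le(Cm)^{Cm}\varphi\log(2n/\eps).
\]
For every $\tau\in(0,1)$, with probability at least $1-\tau$ the total number of operations and evaluations of $V$ is at most
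\[
(Cm)^{Cm}(\varphi/\tau)^2\,\big(n+\log(1/\eps)\big)^C .
\]
\end{theorem}

Expectations and probabilities refer to $u$ and to the independent random choices of the algorithm. If $f_u$ has a global minimizer in the unit ball, then \eqref{eq:goal} is global optimality within $\eps L$.

\subsection{Enumeration of the Dual Candidates}

We return to the setting of Section \ref{sec:core}.

\begin{proposition}\label{pr:enum}
Given $u$ and $\zeta\in(0,1)$, one can compute a finite list of points such that every $w^*\in\Gamma(u)$ with $|w^*|\le\Lambda$ is within $\zeta$ of a listed point. The expected number of evaluations of $S$ and $g$ is at most $(Cd\ell)^{Cd}(1+\varphi)\log(2/\zeta)$. They are made at points of norm at most $(Cd\ell/\zeta)^C$, and accuracy $\zeta^2/C$ suffices. If $N$ evaluations are made, the list has at most $N$ points and the remaining work is at most $(Cd\ell)^CN^2$.
\end{proposition}

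Put $\omega=8d\ell$. A \emph{frame} at $w$ of level $\delta$ is a parallelepiped $P=T[-1,1]^d$ with
\[
P\subseteq B_\delta(w)\subseteq\omega P .
\]
The columns of $T$ are its \emph{generators}, and $w+\frac1{16}P$ is the associated \emph{cell}. Algorithm \ref{alg} refines only those cells on which the dual objective is nearly constant. At level $\delta$, the values of $S$ and $g$ are computed within $\delta/32$.

\begin{algorithm}[ht]
\caption{Enumeration of dual candidates}\label{alg}
\begin{algorithmic}[1]
\State Set $\delta=32d\ell\Lambda$ and $\mathcal L=\{(0,[-16\Lambda,16\Lambda]^d)\}$.
\While{$\delta>\zeta^2/\Lambda$}
\State Replace $\delta$ by $\delta/2$.
\State For each $(w,T[-1,1]^d)\in\mathcal L$, form all points $w'=w+Te$ with $e\in\frac1{1024\omega}\mathbb Z^d\cap[-\frac1{16},\frac1{16}]^d$.
\State Compute a frame $P'$ of level $\delta$ at each new point $w'$.
\State Scan the new pairs. Keep $(w',P')$ unless $w'\in w''+\frac1{32}P''$ for a pair $(w'',P'')$ kept earlier.
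\State Let $\mathcal L$ consist of the kept pairs for which the computed value of $|\psi_u(w'+e)-\psi_u(w')|$ is at most $24\delta$ for every generator $e$ of $P'$.
\EndWhile
\State Return the centers of the cells in $\mathcal L$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Proposition \ref{pr:enum}]
\emph{Frames.} The initial cube is a frame by \eqref{eq:growth}. Suppose that $w'$ is generated from $(w,P)$, where $P=T[-1,1]^d$ has level $2\delta$, and write $B'=B_\delta(w')$. By Lemma \ref{le:local}(i),
\begin{equation}\label{eq:warm}
\tfrac18P\subseteq B'\subseteq4\omega P .
\end{equation}
Evaluate $\Delta_{w'}$ at the $(256\omega+1)^d$ points of $\frac1{32}T\mathbb Z^d\cap4\omega P$. Accept a point if the computed value is at most $3\delta/4$. The error is at most $\delta/4$, so all accepted points lie in $B'$, and all grid points in $\frac12B'$ are accepted. Since $\frac1{32}P\subseteq\frac14B'$, any point of $\frac14B'$ lies in a grid box whose vertices are accepted. The convex hull of the accepted points therefore contains $\frac14B'$.

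We now use the exchange procedure of \cite{ak}. Start with the columns of $T/32$, which are accepted. Replace a column by an accepted point as long as this more than doubles the absolute value of the determinant. There are $O(d\log(d\omega))$ exchanges. For the final matrix $T'$, Cramer's rule puts all accepted points in $2T'[-1,1]^d$. Thus $P'=d^{-1}T'[-1,1]^d$ satisfies $P'\subseteq B'\subseteq8dP'$, and is a frame.

\emph{Correctness.} Let $w^*\in\Gamma(u)$ and $|w^*|\le\Lambda$. We show that $w^*$ always lies in a cell of $\mathcal L$. This holds initially. If $w^*\in w+\frac1{16}P$, then $w^*\in w'+\frac1{1024\omega}P$ for one of the new points $w'$. There is a kept pair with $w'\in w''+\frac1{32}P''$, possibly with $w''=w'$. By \eqref{eq:warm} and Lemma \ref{le:local}(i),
\[
P\subseteq8B_\delta(w')\subseteq32B_\delta(w'')\subseteq32\omega P''.
\]
Hence $w^*\in w''+\frac1{16}P''$. By Lemma \ref{le:local}(ii) and (iii), the differences tested at $w''$ in line 7 are at most $23\delta$. Their errors are less than $\delta$, so this pair enters $\mathcal L$.

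On the ball of radius $2\Lambda$, the Hessian of $\sqrt{\Lambda^2+|w|^2}$ is at least $I/(12\Lambda)$. At the last level, $B_\delta(w^*)$ therefore lies in the ball of radius $\sqrt{12\Lambda\delta}$. The center $w$ of a cell containing $w^*$ satisfies $w-w^*\in\frac14B_\delta(w^*)$, and so $|w-w^*|\le\zeta$.

\emph{Cost.} Put $\beta=1/(544\omega)$. The sets $w+\beta B_\delta(w)$ belonging to the kept pairs are disjoint. Indeed, suppose that those of $w'$ and of an earlier point $w''$ meet. Lemma \ref{le:local}(i), used twice at a common point, gives $B_\delta(w')\subseteq16B_\delta(w'')$. Then $w'-w''\in17\beta B_\delta(w'')\subseteq\frac1{32}P''$, contrary to line 6.

If a pair $(w,P)$ passes line 7, Lemma \ref{le:local}(ii) gives $|\langle p_u(w),e\rangle|\le26\delta$ for each generator $e$. Hence $p_u(w)\in26d\omega\delta B_\delta(w)^\circ$. By Lemma \ref{le:pack}, the expected size of $\mathcal L$ after any iteration is at most $(Cd\ell)^{Cd}\varphi$.

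Each member of $\mathcal L$ causes at most $(Cd\ell)^{Cd}$ evaluations, and there are $O(\log(d\ell/\zeta))$ iterations. By \eqref{eq:growth}, the centers have norm at most $2^j\cdot32d\ell\Lambda$ after $j$ iterations, which gives the stated bound on the evaluation points. The remaining work consists of the exchanges and of the pairwise comparisons in line 6.
\end{proof}

\subsection{Recovery of a Primal Solution}

A multiplier determines $x$ only up to the kernel of $A(\sigma)$, and this kernel may be large. For example, $\sigma=0$ at a solution of a least squares problem with zero residual. A small random regularization removes the difficulty. We use a crude form of Minami's estimate and its higher-order versions \cite{minami,graf}, proved in Appendix \ref{app}.

\begin{lemma}\label{le:minami}
Let $A$ be a fixed symmetric matrix of order $n$, and let $D$ be diagonal with independent entries uniform on $[1,2]$. The probability that $A+D$ has at least $r$ eigenvalues in $[-\theta,\theta]$ is at most $(4\theta rn^2)^r$.
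\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:alg}]
Divide $V$ by $L$, so that $L=1$, and set
\[
\mu=\frac\eps{26},\qquad\eta=\frac{\mu^2}{10^6m^2n^4},\qquad\zeta=\frac{\eps\eta}{400}.
\]

\emph{Step 1: regularization.} Draw $D$ as in Lemma \ref{le:minami}, and draw $u'$ uniformly from $[2,3]$. Define
\begin{gather*}
\tilde\Phi(x)=(\Phi(x),\,x^TDx),\qquad\tilde u=(u,u'),\\
\tilde V(y,y')=V(y)+\frac\mu2|y|^2+\frac\mu2(y'+4)^2+20\max(y',0),\qquad\tilde f(x)=\tilde V(\tilde\Phi(x)-\tilde u).
\end{gather*}
A tilde marks the objects attached to this problem. Note that $\|\tilde Q(\sigma)\|\le\sqrt5|\sigma|$.

Write $y=\Phi(x)-u$ and $y'=x^TDx-u'$. Then $y'\ge-3$ and $|y|\le2+|x|^2\le5+y'$. If $y'\ge1$, it follows that $\tilde f(x)\ge V(0)-5+19y'$, whereas $\tilde f(0)\le V(0)+3$. Thus $\tilde f$ has a global minimizer $x^*$, at which $y'<1$ and $|x^*|\le2$. We have $f_u\le\tilde f$ everywhere, and $\tilde f\le f_u+13\mu$ on the unit ball, where $|y|\le3$ and $y'\le0$. Consequently
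\begin{equation}\label{eq:reg}
f_u(x^*)\le\min_{|x|\le1}f_u(x)+\eps/2 .
\end{equation}

By Proposition \ref{pr:index}, there is an $(m+1)$-stationary pair $(x^*,\sigma^*)$ for $\tilde f$. The formula for $\tilde V$ gives $|\sigma^*|\le22$ and $\sigma^*_{m+1}\ge\mu$. Let $Y$ be the ball of radius $10$, and take $S=\tilde S_{m+1}$ and $g=(\tilde V+\iota_Y)^*$. Proposition \ref{pr:kink} gives a point $w^*=(\sigma^*,\gamma^*)\in\Gamma(\tilde u)$. Since $|\tilde\Phi(x^*)|\le7$, we have $|w^*|\le\Lambda$. Moreover, $\tilde V$ is $\mu$-strongly convex. Hence $\nabla g$ is $\mu^{-1}$-Lipschitz, and $\nabla g(\sigma^*)=\tilde\Phi(x^*)-\tilde u$.

\emph{Step 2: enumeration.} Run Algorithm \ref{alg} with accuracy $\zeta$. Conditionally on $D$, the functions $S$ and $g$ are fixed, $\tilde u$ has density at most $\varphi$, and we may take $\ell=3m+17$. Also $\varphi\ge1/6$, since $u$ lies in the unit ball. By Proposition \ref{pr:enum}, the expected number of evaluations is at most $(Cm)^{Cm}\varphi\log(2n/\eps)$. A value of $S$ costs one spectral decomposition, and a value of $g$ costs one convex minimization in $m+1$ variables.

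Keep the listed points $(\hat\sigma,\hat\gamma)$ with $|\hat\sigma|\le23$ and $\hat\sigma_{m+1}\ge\mu/2$. At least one of them has $|\hat\sigma-\sigma^*|\le\zeta$.

\emph{Step 3: small subproblems.} For each kept point, compute the spectral decomposition of a matrix $\hat A$ within $\zeta$ of $\tilde A(\hat\sigma)$. Let $U$ be the span of its eigenvectors with eigenvalues in $[-\eta,\eta]$. If $\dim U\ge2m$, restart from Step 1 with fresh $D$ and $u'$. Otherwise form the affine space
\[
X=\{x:\ \hat Ax+\tilde b(\hat\sigma)\in U\},
\]
whose dimension is $\dim U<2m$. Compute a vector $\hat y$ within $\eps/20$ of the first $m$ coordinates of $\nabla g(\hat\sigma)$. By strong convexity, this takes one more convex minimization. If $X$ meets the ball of radius $3$, use bisection and the third subroutine to find $\hat x\in X$ with $|\hat x|\le4$ and
\[
|\Phi(\hat x)-u-\hat y|\le\min_{x\in X,\ |x|\le3}|\Phi(x)-u-\hat y|+\eps/20 .
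\]
Among all points found in this way, return one with the least value of $f_u$.

\emph{Step 4: accuracy.} Consider a kept point with $|\hat\sigma-\sigma^*|\le\zeta$. Since $\tilde A(\sigma^*)x^*+\tilde b(\sigma^*)=0$, we have $|\hat Ax^*+\tilde b(\hat\sigma)|\le2\zeta+5\zeta$. Hence $\dist(x^*,X)\le7\zeta/\eta<1$. In addition, $|\Phi(x^*)-u-\hat y|\le\zeta/\mu+\eps/20$, and $\Phi$ is $7$-Lipschitz on the ball of radius $3$. The corresponding point $\hat x$ therefore satisfies
\[
|\Phi(\hat x)-\Phi(x^*)|\le\frac{49\zeta}\eta+2\Big(\frac\zeta\mu+\frac\eps{20}\Big)+\frac\eps{20}\le\frac\eps2 .
\]
Together with \eqref{eq:reg}, this proves \eqref{eq:goal}.

\emph{Step 5: restarts and total cost.} Put $t=4\eta/\mu$. If a restart occurs, some $\tilde A(\hat\sigma)$ has $2m$ eigenvalues in $[-2\eta,2\eta]$. Dividing by $\hat\sigma_{m+1}$, we find $s\in\real^m$ with $|s|\le46/\mu$ such that $A(s)+D$ has $2m$ eigenvalues in $[-t,t]$. Fix a $t$-net of this ball with at most $(93/(\mu t))^m$ points. For some point $s$ of the net, $A(s)+D$ then has $2m$ eigenvalues in $[-2t,2t]$.

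This last event depends on $D$ alone. By Lemma \ref{le:minami}, its probability is at most
\[
\Big(\frac{93}{\mu t}\Big)^m(16tmn^2)^{2m}=\Big(\frac{93\cdot1024}{10^6}\Big)^m<\frac12 .
\]
Trial $j$ takes place only if this event occurred in all earlier trials. That has probability at most $2^{1-j}$, and is independent of $u$ and of the random choices in trial $j$. So the algorithm halts almost surely, and restarts at most double the expected number of evaluations. This proves the bound on $\E N$.

By Proposition \ref{pr:enum} and the costs of the subroutines, the total work is at most $2^{Cm}N^2(n+\log(1/\eps))^C$. Markov's inequality for $N$ gives the last assertion.
\end{proof}

\subsection{Constrained Problems and the Necessity of the Perturbation}

The Lipschitz constant enters the cost only through the logarithm of the relative accuracy. Constraints can therefore be handled by a large penalty.

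\begin{corollary}\label{cor:con}
Let Assumption \ref{ass} hold with $R=1$. Let $V_0$ be convex and $L$-Lipschitz, and let $K\subseteq\real^m$ be closed and convex, with values of $V_0$ and $\dist(\cdot,K)$ available. Within the bounds of Theorem \ref{th:alg}, one can compute a point $\hat x$ with the following property. Whenever the problem
\[
\min_x\ V_0(\Phi(x)-u)\qquad\text{s.t.}\quad\Phi(x)-u\in K
\]
has an optimal solution $\bar x$ in the unit ball,
\[
V_0(\Phi(\hat x)-u)\le V_0(\Phi(\bar x)-u)+\eps L,\qquad\dist(\Phi(\hat x)-u,K)\le\eps .
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:alg} with accuracy $\eps^2/21$ to $V=V_0+(20L/\eps)\dist(\cdot,K)$, which is $21L/\eps$-Lipschitz. This gives $V(\Phi(\hat x)-u)\le V_0(\Phi(\bar x)-u)+\eps L$, and the first inequality follows. Since $|\Phi(\hat x)-\Phi(\bar x)|\le19$, the penalty at $\hat x$ is at most $20L$, which gives the second.
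\end{proof}

\begin{remark}
For Problem \eqref{eq:lsq}, take $K=\{y:y_m\le0\}$ and put $r=|(y_1,\dots,y_{m-1})|$. Let $V_0(y)=r^2$ for $r\le18$, and $V_0(y)=36r-324$ otherwise. This function is $36$-Lipschitz and agrees with the sum of squares at all points with $|x|\le4$. The proof of the corollary uses only that $\bar x$ is feasible and lies in the unit ball, so it applies to an optimal solution of the perturbed problem \eqref{eq:lsq} in that ball.

For a quadratically constrained quadratic program, take $V_0(y)=y_1$ and let $K$ restrict the other coordinates. Then $u_1$ only adds a constant to the objective, so only the right-hand sides of the constraints need to be random.
\end{remark}

The last result concerns the Turing model, where the algorithm reads as many bits of $u$ as it needs. Its proof, in Appendix \ref{app}, follows the grouping reduction of \cite{pw}.

\begin{proposition}\label{pr:eth}
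Assume the randomized exponential time hypothesis. There is $c>0$ such that the following holds for every sufficiently large fixed $m$ divisible by $4$, with $R=1$ and $V(y)=|y|$. No algorithm achieves \eqref{eq:goal} with probability $2/3$ in time $O((n/(\rho\eps))^{cm})$ when $u$ is uniform in the ball of radius $\rho\le1$, where $\rho$ is part of the input. No algorithm does so in time $O((n/\eps)^{cm})$ when $u=0$.
\end{proposition}

\section{Conclusions}

The parameter that produces the dual of an implicit convex function also governs its complexity. When the inner map is quadratic and this parameter is random, the strict local minimizers in a fixed ball are few, in any dimension. For Lipschitz $V$, a search in the dual space then matches the best value on that ball with logarithmically many spectral decompositions on average. Neither statement requires the duality gap to vanish.

The results have clear limits. The factor $(Cm)^{Cm}$ has not been optimized, and we make no claim of practical efficiency. The running time is proved in real arithmetic, and constraints whose constant terms are left unperturbed are not covered. The optimal exponent of $1/\rho$ for the number of strict local minimizers lies between $m-2$ and $m$, and we have not determined it.

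\appendix
\section{Technical Proofs}\label{app}

\begin{proof}[Proof of Proposition \ref{pr:index}]
Let $V_t(y)=\min_z\{V(z)+|y-z|^2/(2t)\}$ be the Moreau envelope. It is convex, has a $t^{-1}$-Lipschitz gradient, and increases to $V$ as $t\downarrow0$. Take a closed ball about $\bar x$ on which $\bar x$ minimizes $f_u$, and let $x_t$ minimize $V_t(\Phi(x)-u)+|x-\bar x|^4$ on this ball.

For every $s>0$, a cluster point $x'$ of $x_t$ as $t\to0$ satisfies $V_s(\Phi(x')-u)+|x'-\bar x|^4\le f_u(\bar x)$. Letting $s\to0$ gives $x'=\bar x$. Thus $x_t\to\bar x$.

Put $y_t=\Phi(x_t)-u$ and $\sigma_t=\nabla V_t(y_t)$. We have $V_t(y)\le V_t(y_t)+\langle\sigma_t,y-y_t\rangle+|y-y_t|^2/(2t)$. For small $t$, the point $x_t$ is therefore a local minimizer of the polynomial
\[
\langle\sigma_t,\Phi(x)\rangle+\frac1{2t}|\Phi(x)-\Phi(x_t)|^2+|x-\bar x|^4 .
\]
The first-order condition gives $A(\sigma_t)x_t+b(\sigma_t)\to0$. The second-order condition gives
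\[
h^TA(\sigma_t)h\ge-6|x_t-\bar x|^2|h|^2\qquad\text{for }h\in\ker\Phi'(x_t),
\]
a subspace of codimension at most $m$. Finally,
\[
V(y)\ge V_t(y_t)+\langle\sigma_t,y-y_t\rangle\quad\text{for all }y,\qquad\liminf_{t\to0}V_t(y_t)\ge V(\bar y).
\]
If $\sigma_t$ converges along a sequence $t\to0$, pass to the limit in these relations to obtain case (i). Otherwise $|\sigma_t|\to\infty$. Divide the relations by $|\sigma_t|$ and pass to a subsequence to obtain case (ii). In both cases the bound on the number of negative eigenvalues is preserved, by continuity of the ordered eigenvalues.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:minami}]
Suppose that the columns of an $n\times r$ matrix $U$ are orthonormal eigenvectors of $A+D$ with eigenvalues in $[-\theta,\theta]$. Choose a set $J$ of $r$ rows that maximizes $|\det U_J|$. By Cramer's rule, the entries of $UU_J^{-1}$ lie in $[-1,1]$. Hence $\|U_J^{-1}\|^2\le nr$.

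The resolvent $G=(A+D-\mathrm i\theta I)^{-1}$ has symmetric real and imaginary parts, and $\operatorname{Im}G\succeq UU^T/(2\theta)$. Thus $\operatorname{Im}G_{JJ}\succeq I/(2\theta nr)$, and so $\|(G_{JJ})^{-1}\|\le2\theta nr$. By the Schur complement formula, $(G_{JJ})^{-1}=D_{JJ}+F$, where $F$ does not depend on the entries of $D$ indexed by $J$. Conditionally on the other entries, each of these $r$ entries must lie in a given interval of length $4\theta nr$. For fixed $J$ this has probability at most $(4\theta nr)^r$, and there are at most $n^r$ choices of $J$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:eth}]
Consider systems of at most $\nu$ equations $\chi_a+\chi_b+\chi_c=1$ in $\nu$ variables with values in $\{0,1\}$. The sparsification lemma \cite{ipz} and the linear-size reduction from 3-SAT to this problem \cite{schaefer} show that, under the hypothesis, there is $c_0>0$ for which no randomized algorithm decides such systems in time $O(2^{c_0\nu})$.

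Let $m=4k$, and pad the system so that $k$ divides $\nu$. Split the variables into $k$ groups, each with $N=2^{\nu/k}$ assignments. Split the equations into $k$ groups of size at most $\nu/k$, and pack each group into one equation in base $4$. No carries occur. The system is thus solvable exactly when there are $j_1,\dots,j_k\in\{1,\dots,N\}$ with
\[
\sum_i\alpha_{l,i,j_i}=\beta_l\qquad(l=1,\dots,k),
\]
for certain integers $0\le\alpha_{l,i,j},\beta_l\le N^2$. In real variables $z_{ij}$ and $s_i$, let $\Phi$ consist of the $4k$ quadratics
\[
\sum_jz_{ij}^2-1,\qquad\sum_jjz_{ij}^2-s_i,\qquad\sum_jj^2z_{ij}^2-s_i^2,\qquad\sum_{i,j}\alpha_{l,i,j}z_{ij}^2-\beta_l .
\]
A solution of the system gives a zero of $\Phi$ of norm at most $2N\sqrt k$.

Conversely, suppose that $|\Phi|\le\theta=1/(131kN^4)$ at some point. Then $|s_i|\le2N+1$, and the first three quadratics give
\[
\sum_jz_{ij}^2(j-s_i)^2\le\theta(1+|s_i|)^2\le16\theta N^2 .
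\]
Let $j_i\in\{1,\dots,N\}$ be nearest to $s_i$. Then $\sum_{j\ne j_i}z_{ij}^2\le64\theta N^2$ and $|z_{ij_i}^2-1|\le65\theta N^2$. Hence $|\sum_i\alpha_{l,i,j_i}-\beta_l|\le\theta+129k\theta N^4<1$ for each $l$, and the system is solvable.

For $N\ge k$, rescale the variables and $\Phi$ by fixed powers of $N$ so that $R=1$. Solvable systems now give a zero in the unit ball, and unsolvable systems give $|\Phi|\ge N^{-C}$ everywhere. Take $\rho=\eps=N^{-C}/4$. For any $|u|\le\rho$, a point satisfying \eqref{eq:goal} has $|\Phi(\hat x)|<N^{-C}$ exactly when the system is solvable. Either of the excluded algorithms would therefore decide the system in time $N^{O(1+cm)}=2^{O(1/k+c)\nu}$. This is impossible for small $c$ and large $k$.
\end{proof}

\end{document}
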